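# Identifying LiNGAMs from Leave-One-Variable-Out data via source removal

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a linear non-Gaussian acyclic model on $X,Y,\boldsymbol Z$ can be recovered from the two marginals $P(X,\boldsymbol Z)$ and $P(Y,\boldsymbol Z)$. This is the theorem "LOVO via LiNGAM" of Schkoda, Faller, Blöbaum and Janzing. The proof is a single induction that removes one source node at a time. It quotes only the theorems of Cramér and Marcinkiewicz.

The theorem is false as printed, and we give a counterexample to each of its two parts. To recover the coefficients of an adjacent pair, one must exclude an explicit null set of models in which two noise terms coincide up to scale. To pass from the joint moments to the joint law, one needs a condition on one noise term. With these two corrections we prove the whole theorem, also for the graphs that the original statement excludes.

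## 1 Introduction

Causal models can predict relations between variables that are never measured together (Tillman et al., 2008; Tsamardinos et al., 2012). Huang et al. (2020) study this problem for linear non-Gaussian acyclic models (LiNGAMs; Shimizu et al., 2006). Schkoda et al. (2024a) use such "Leave-One-Variable-Out" (LOVO) predictions to test causal discovery algorithms.

Their main identifiability result, "LOVO via LiNGAM", concerns a faithful LiNGAM and has two hypotheses. First, their edge-type lemma must decide from the two marginal graphs whether $X\to Y$, $Y\to X$, or neither. Second, the children sets must not be $\mathrm{ch}(X)=\{Y,Z_j\}$, $\mathrm{ch}(Y)=\{Z_j\}$, or the reverse. The theorem asserts that $P(X,\boldsymbol Z)$ and $P(Y,\boldsymbol Z)$ then determine

1. the structure matrix, and
2. the joint law, if the noise moments are finite and avoid a null set.

We know of no proof other than the original one. It applies the overcomplete independent component analysis of Salehkaleybar et al. (2020) to each marginal, which yields three cases per marginal. It then merges the two partially identified matrices and fills in missing entries by going through the cases of the edge-type lemma. Part 2 further relies on a cumulant lemma of Schkoda et al. (2024b).

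We instead take two models with equal marginals, show that they share a source, and remove it. Everything needed for this is visible in the data, except for one number, which is needed only once. The argument also shows where the printed statement fails, so what we prove is a corrected version.

Several ingredients are borrowed. Recursion over sources goes back to DirectLiNGAM (Shimizu et al., 2011), and Schkoda et al. (2024b) use it with latent variables. Lemma 1 and its finite-difference proof are classical (Kagan et al., 1973, Chapter 10; see also Forré, 2026). The exchange of noise terms in our first counterexample is the known ambiguity of latent-variable LiNGAMs (Hoyer et al., 2008; Salehkaleybar et al., 2020). Sturma et al. (2023) match components across unpaired data sets by their distinct noise laws, and our correction is a condition of that kind.

**Structure of the paper:** Section 2 provides the one analytic tool. Section 3 starts from three variables, briefly treats parent adjustment, and then states the main theorem. Its proof occupies Appendices A.1 and A.2. The rest of the appendix proves the side results and shows why the hypotheses are needed.

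**Notation and technical assumptions:** A LiNGAM on $\boldsymbol W=(X,Y,\boldsymbol Z)$, with $\boldsymbol Z=(Z_1,\dots,Z_k)$, is a system $\boldsymbol W=\Lambda\boldsymbol W+\boldsymbol N$. The noise terms $N_j$ are independent, centered and non-Gaussian, where constants count as Gaussian. The graph $G$ has an edge $j\to i$ exactly when $\lambda_{ij}\neq0$, and it is acyclic.

The columns of $M=(I-\Lambda)^{-1}$ are denoted by $m_j$, their entries by $m_{ij}$, and their $\boldsymbol Z$-parts by $m_{\boldsymbol Zj}$. Thus $m_{jj}=1$, and $m_j$ is supported on $j$ and its descendants. Writing $e_i$ for the unit vectors, $M(I-\Lambda)=I$ reads
$$m_i-e_i=\sum_j\lambda_{ji}\,m_j. \tag{1}$$
As in Schkoda et al. (2024a), the model is *faithful* if $m_{ij}\ne0$ for every edge $j\to i$. The marginal graph $G_X$ arises by deleting $Y$, drawing arrows from its parents to its children, and joining its children by bidirected edges. The graph $G_Y$ is defined symmetrically.

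We write $\varphi_j$ for the characteristic function of $N_j$, and $\psi_j=\log\varphi_j$ near $0$. Since $N_j$ is centered, $\psi_j$ is continuously differentiable, and both it and its derivative vanish at $0$. Primes always refer to a second model.

## 2 Building blocks for source removal

Near the origin, the log-characteristic function of $\boldsymbol W$ is $\sum_j\psi_j(t\cdot m_j)$. The marginals reveal it for all $t$ supported on one of the two *data sets* $(X,\boldsymbol Z)$ and $(Y,\boldsymbol Z)$. We compare such sums by the following lemma.

**Lemma 1 (matching directions).** *Let $\psi_j,\psi'_j$ be finitely many log-characteristic functions of non-Gaussian variables, and let $w_j,w_j'\in\mathbb R^d$. Suppose that*
$$\sum_j\psi_j(t\cdot w_j)=\sum_j\psi'_j(t\cdot w'_j)$$
*for all small $t$. Then every nonzero $w'_i$ is a multiple of some $w_j$, and vice versa.*

Its proof uses two classical facts. A variable whose log-characteristic function is a polynomial near $0$ is Gaussian (Marcinkiewicz, 1939; Kagan et al., 1973, Lemma 1.4.2). If a sum of independent variables is Gaussian, then so is each summand (Cramér, 1936).

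## 3 Identifying LOVO predictors from two marginals

### 3.1 A scenario with three variables

For distinct nonzero numbers $a,a'$, let
$$X=N_X,\qquad Z=N_X+N_Z,\qquad Y=aN_X+a'N_Z+N_Y .$$
From $P(X,Z)$ we learn the laws of $N_X$ and $N_Z$. By Lemma 1, $P(Y,Z)$ reveals the unordered pair $\{a,a'\}$. It remains to decide which of the two numbers belongs to $X$, and only the noise laws can tell.

If $N_X$ and $N_Z$ have the same law, no decision is possible. For instance, let all noise terms be uniform on $[-1,1]$, keep $X$ and $Z$ as above, and compare
$$\begin{aligned}Y&=X+Z+N_Y&&=2N_X+N_Z+N_Y,\\ Y'&=-X+2Z+N_Y&&=N_X+2N_Z+N_Y .\end{aligned}$$
Exchanging $N_X$ and $N_Z$ shows that $(Y,Z)$ and $(Y',Z)$ have the same law. Yet $\mathbb E[Y\mid X]=2X$ and $\mathbb E[Y'\mid X]=X$.

Both models are faithful and have the same graph. Its children sets $\mathrm{ch}(X)=\{Y,Z\}$ and $\mathrm{ch}(Y)=\varnothing$ are not excluded, and the edge-type lemma detects $X\to Y$ from $Y\leftrightarrow Z\in G_Y$. **Hence part 1 is false as printed.** The original proof assumes that two candidate columns have proportional $\boldsymbol Z$-parts only for the excluded children sets, which fails here.

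### 3.2 Prediction via parent adjustment

The other theorem of Schkoda et al. (2024a) is a separation statement, for which a few lines suffice.

**Lemma 2 (parent adjustment).** *Let $P$ be Markov to an acyclic directed mixed graph in which $X$ and $Y$ are non-adjacent, named so that $Y$ is not an ancestor of $X$. Suppose that no node joined to $Y$ by a bidirected edge is an ancestor of $X$ or $Y$. Then, for $\boldsymbol Z_S=\mathrm{pa}(X)\cup\mathrm{pa}(Y)$,*
$$P(y\mid x)=\sum_{\boldsymbol z_S}P(y\mid \boldsymbol z_S)P(\boldsymbol z_S\mid x).$$

This covers every DAG. For mixed graphs, the original statement only forbids a bidirected edge between $X$ or $Y$ and one of its own parents. Appendix B shows that this is not enough.

### 3.3 Identification in LiNGAMs

The coincidence found in Section 3.1 has the following general form.

**Definition 3 (twin).** Let $X\to Y\in G$. A node $j\neq X$ is a *twin* of $X$ if, for some real $c$,
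$$m_{\boldsymbol ZX}=c\,m_{\boldsymbol Zj},\qquad c\,m_{Yj}\notin\{0,\,m_{YX}\},\qquad \psi_j(\tau)=\psi_X(c\tau)\ \text{ for small }\tau .$$

**Theorem 4 (LOVO via LiNGAM).** *Let two LiNGAMs have the same $P(X,\boldsymbol Z)$, the same $P(Y,\boldsymbol Z)$, and the same edge type between $X$ and $Y$. Name the pair so that this type is not $Y\to X$. If it is $X\to Y$, assume that both models are faithful and that, in the first model, $X$ or $Y$ has a child in $\boldsymbol Z$ and $X$ has no twin. Then:*

1. *$\Lambda=\Lambda'$, and $\psi_j=\psi'_j$ near $0$ for every $j$.*
2. *If all moments of $\boldsymbol N$ are finite, the two models have the same joint moments. They have the same joint law whenever $\varphi_X$ vanishes on no interval, in particular whenever the law of $N_X$ is determined by its moments.*

The graphical assumptions follow from the original hypothesis that $G_X,G_Y$ determine the edge type. Indeed, suppose that $X\to Y$ and that neither node has a child in $\boldsymbol Z$. Replacing this edge by arrows from $\mathrm{pa}(X)$ to $Y$ changes neither marginal graph, so the edge type would not be determined.

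The original restriction on the children sets is not needed. For non-adjacent pairs, Theorem 4(1) needs neither faithfulness nor any further condition on the noise.

There are thus exactly two added hypotheses. The condition on $\varphi_X$ replaces a step of the original proof that takes cumulants to determine a law, and Appendix B shows that it cannot be dropped. The condition on twins removes only a null set, and it cannot be dropped either.

**Proposition 5 (twins).** *Consider a faithful LiNGAM with $X\to Y$ in which $X$ or $Y$ has a child in $\boldsymbol Z$.*

- *(a) For fixed $G$ and fixed noise laws, $X$ has no twin for Lebesgue almost every $\Lambda$. For fixed $\Lambda$ and finite variances, a twin $j$ forces $\operatorname{Var}N_j=c^2\operatorname{Var}N_X$, where $c$ depends only on $j$ and $\Lambda$.*
- *(b) If $j$ is a twin and $N_j$ has the law of $cN_X$, then another LiNGAM with $X\to Y$ has the same two marginals and $\Lambda'\ne\Lambda$. It is faithful if every node of $G$ has nonzero total effect on each of its descendants.*

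By (a), twins fall within the null set of moments that the original part 2 already permits.

Like the original proof, Theorem 4 treats the edge type as supplied by the marginal graphs. The last result covers the reading in which only the two distributions are given.

**Proposition 6 (edge types from distributions).** *Let two LiNGAMs have the same two marginals. If $X$ or $Y$ has at least two children in $G$, the models have the same edge type. Otherwise they have the same marginal graphs, provided that in neither model an edge $j\to i$ cancels exactly against a path $j\to X\to i$ or $j\to Y\to i$.*

The proviso cannot be dropped; see Appendix B.

## 4 Conclusions

Removing sources reduces LOVO identification in LiNGAMs to one unknown, the total effect of one omitted variable on the other. For a non-adjacent pair, the missing edge fixes this number. For an adjacent pair, the noise law of the cause fixes it unless the cause has a twin. Simulations that combine identically distributed noise with unit coefficients can produce twins, as Section 3.1 shows.

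## Appendix A. Proofs

### A.1 Proof of Lemma 1

Suppose $w=w'_i\neq0$ is a multiple of no $w_j$. The terms with $w'_j=c_jw$ add up to $\chi(t\cdot w)$, where $\chi$ is the log-characteristic function of an independent sum $\sum c_jN'_j$ with $c_i=1$.

For each of the $q$ remaining terms, choose $h$ orthogonal to its vector with $h\cdot w=1$. Taking a difference in direction $h$ annihilates that term. Applying all $q$ differences, with arbitrary small steps, shows that the $q$-fold differences of $\chi$ vanish near $0$. So its $q$-th distributional derivative vanishes there, and $\chi$ is a polynomial near $0$. By Marcinkiewicz the sum is Gaussian, and by Cramér so is $N'_i$, a contradiction. $\square$

### A.2 Proof of Theorem 4

**Part 1.** Let $V$ be a set of nodes that is closed under descendants in both graphs, and suppose that $m_j=m'_j$ and $\psi_j=\psi_j'$ near $0$ for all $j\notin V$. The set of all nodes qualifies, so it suffices to show that a nonempty $V$ can be shrunk by one node. Cancelling the terms outside $V$ gives
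$$\sum_{j\in V}\psi_j(t\cdot m_j)=\sum_{j\in V}\psi'_j(t\cdot m'_j) \tag{2}$$
for all small $t$ supported on a data set.

*Step 1: a common source.* Let $s$ be a source of $V$ in $G$, that is, a node of $V$ without parents in $V$. Then $m_s$ is the only column on the left of (2) with nonzero $s$-entry. By Lemma 1,
$$m'_l=m'_{sl}\,m_s\ \text{ on every data set containing } s,\quad\text{whenever } l\in V \text{ and } m'_{sl}\ne0. \tag{3}$$
In particular, $m'_s=m_s$ on these data sets.

Suppose that $s$ has a $G'$-parent in $V$, and let $l$ be the last one in a topological order of $G'$. Then $m'_{sl}=\lambda'_{sl}\neq0$. The edge $l\to s$ is absent from $G$ and the edge types agree, so $\{l,s\}\ne\{X,Y\}$. Hence $l$ and $s$ share a data set, and the $l$-entry of (3) gives $1=m'_{sl}m_{ls}=m'_{sl}m'_{ls}=0$. This is absurd, so $s$ is also a source of $V$ in $G'$. Putting $t=\tau e_s$ in (2) now yields $\psi_s=\psi'_s$.

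We may therefore remove $s$ once we know that $m_s=m'_s$. Both columns vanish outside $V$. So (3) settles this unless $s$ is one of $X,Y$ and the other is still in $V$.

*Step 2: the unobserved entry.* We may assume $s=X$, because $s=Y$ forces the pair to be non-adjacent, and then the names are interchangeable. Put
$$U=V\setminus\{X\},\qquad a=m_{YX},\qquad a'=m'_{YX},\qquad v=m_X-e_X,\qquad v'=m'_X-e_X .$$
By Step 1, $v'=v+(a'-a)e_Y$. For small $t\in\mathbb R^U$, equation (2) reads
$$\psi_X(t\cdot v)+\sum_{l\in U}\psi_l(t\cdot m_l)=\psi_X(t\cdot v')+\sum_{l\in U}\psi'_l(t\cdot m'_l). \tag{4}$$
The columns $m_l$, $l\in U$, form a basis of $\mathbb R^U$. By (1), $v=\sum_l\lambda_{lX}m_l$, and the coefficient of $m_Y$ in $e_Y$ is $1$. Suppose that $a\neq a'$.

*No edge.* The coefficient of $m_Y$ is $0$ in $v$ and $a'-a\ne0$ in $v'$. Lemma 1 therefore forces $v'=(a'-a)m_Y$, and the $Y$-entry of this equation says $a=0$. Exchanging the models gives $a'=0$, a contradiction.

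*Edge $X\to Y$.* We have $m_{\boldsymbol ZX}\ne0$ by faithfulness: either $X$ has a child in $\boldsymbol Z$, or $m_{\boldsymbol ZX}=\lambda_{YX}m_{\boldsymbol ZY}$ and $Y$ has one. The distinct vectors $v,v'$ share this nonzero $\boldsymbol Z$-part, so they are not parallel. Lemma 1 gives $v'=c\,m_j$ for some $j\in U$. As $a'\ne0$ by faithfulness, $j$ satisfies the first two conditions of Definition 3. We derive the third.

The node $X$ has at least two children. Otherwise $v=\lambda_{YX}m_Y$, so $j\ne Y$ and $\lambda_{YX}m_{jY}=v_j=v'_j=c\neq0$. Together with $m_{Yj}\neq0$, this contradicts acyclicity.

Hence the vectors on the left of (4) are pairwise non-parallel. The right side has equally many terms, so Lemma 1 pairs the terms off. Subtract within each pair and use the coordinates $\tau_l=t\cdot m_l$. This gives
$$g\Big(\sum_{l\in U}\lambda_{lX}\tau_l\Big)=\sum_{l\in U}f_l(\tau_l),\qquad f_j(\tau)=\psi_X(c\tau)-\psi_j(\tau),$$
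where $g$, the $f_l$ and their derivatives vanish at $0$. For one child $l$ of $X$, differentiate in $\tau_l$ at $\tau_l=0$. The right side becomes $0$, while a second child lets the argument of $g$ range over a neighborhood of $0$. Thus $g=0$ near $0$, and then $f_j=0$ near $0$. So $j$ is a twin, contrary to assumption.

In both cases $a=a'$, which completes the induction. Hence $M=M'$ and $\Lambda=\Lambda'$.

**Part 2.** By part 1, the joint characteristic functions agree near $0$, so the joint moments agree.

Since $Y$ is not a parent of $X$, the variable $N_X=X-\sum_i\lambda_{Xi}W_i$ is a known function of $(X,\boldsymbol Z)$. For $l\ne X$,
$$N_l+\lambda_{lX}N_X=W_l-\sum_{i\ne X}(\lambda_{li}+\lambda_{lX}\lambda_{Xi})W_i$$
is a known function of $(Y,\boldsymbol Z)$. So the models share $\varphi_X(\tau)$ and $\varphi_l(\tau)\varphi_X(\lambda_{lX}\tau)$ for all real $\tau$. If $\varphi_X$ vanishes on no interval, division and continuity give $\varphi_l=\varphi'_l$, and the joint laws agree.

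Finally, suppose that $N_X$ has all moments and $\varphi_X$ vanishes near some $\tau$. Then $\mathbb E[N_X^re^{i\tau N_X}]=0$ for all $r\geq0$. Reweighting the law of $N_X$ by $1+\cos\tau x$ or by $1+\sin\tau x$ preserves all moments, and at least one of the two changes the law. So that law is not determined by its moments. $\square$

### A.3 Proof of Lemma 2

Every node on a path that connects $X$ and $Y$ given $\boldsymbol Z_S$ is an ancestor of $\{X,Y\}\cup\boldsymbol Z_S$, hence of $\{X,Y\}$. The neighbor of $Y$ on such a path can therefore be neither a child of $Y$ nor joined to $Y$ by a bidirected edge. It is a parent, hence a non-collider in $\boldsymbol Z_S$, and it blocks the path. So $X$ and $Y$ are independent given $\boldsymbol Z_S$. $\square$

### A.4 Proof of Proposition 5

As in A.2, $m_{\boldsymbol ZX}\ne0$, so $j$ and $\Lambda$ determine $c\neq0$. A twin $j$ is a descendant of $X$, since either $j=Y$ or $m_{jX}=c$.

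(a) The variance identity follows by differentiating $\psi_j(\tau)=\psi_X(c\tau)$ twice.

Fixed noise laws allow at most one value of $|c|$ for each $j$. Otherwise $\psi_X(\tau)=\psi_X(\rho\tau)$ near $0$ for some $|\rho|<1$, and iterating shows that $N_X$ is constant. Now multiply all coefficients of edges leaving $X$ by $\theta$. This multiplies $m_{\boldsymbol ZX}$ by $\theta$ and leaves the columns of the descendants of $X$ unchanged. So only finitely many $\theta$ produce a twin, and Fubini's theorem in polar coordinates gives the claim.

(b) Put $a=m_{YX}$ and $a'=c\,m_{Yj}$. Obtain $M'$ from $M$ by changing the entry $(Y,X)$ to $a'$ and the entry $(Y,j)$ to $a/c$. Then $M'\boldsymbol N$ and $M\boldsymbol N$ have the same $(X,\boldsymbol Z)$-part. Their $(Y,\boldsymbol Z)$-parts differ by the substitution $(N_X,N_j)\mapsto(N_j/c,\,cN_X)$, which preserves the law of $\boldsymbol N$.

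The matrix $M'$ has the zero pattern of $M$. If $j=Y$, rescale that column and its noise term to restore the unit diagonal. Then $\Lambda'=I-M'^{-1}$ defines a LiNGAM, and $\Lambda'\ne\Lambda$ because $a'\neq a$.

By construction, $m_X-e_X=(m'_X-e_X)+(a-a')e_Y$ is a multiple of $m'_j$. By (1), its coefficient on $m'_Y$ is $\lambda'_{YX}+a-a'$. This coefficient is $0$ if $j\neq Y$ and $a$ if $j=Y$. So $\lambda'_{YX}$ equals $a'-a$ or $a'$, and the edge $X\to Y$ is present.

Lastly, $\Lambda'$ is a polynomial in $M'-I$ without constant term. So every edge of $G'$ leads from a node to one of its descendants in $G$, which proves the claim on faithfulness. $\square$

### A.5 Proof of Proposition 6

Restricted to $(Y,\boldsymbol Z)$, the columns $m_j$ with $j\neq X$ form a basis. Hence (1) gives:

$(*)$ *The $k+2$ columns are nonzero and pairwise non-parallel on $(Y,\boldsymbol Z)$ if and only if $X$ has at least two children.*

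By Lemma 1, this property holds in both models or in neither. The same applies with $X$ and $Y$ exchanged.

Suppose that $X$ or $Y$ has at least two children and that the edge types differ. Step 1 of A.2 does not use the edge type to prove (3), nor to remove a source in $\boldsymbol Z$. Remove such sources until every source of $V$, in either graph, is $X$ or $Y$.

The two graphs now have a common source. To see this, say that $Y$ has at least two children. If $X$ is a source in neither graph, then $Y$ is a source in both. If $X$ is a source in one graph, then by (3) the other model's columns in $V$ with nonzero $X$-entry are parallel on $(X,\boldsymbol Z)$. By $(*)$ there is only one such column, so $X$ is a source in the other graph as well.

Rename the nodes and models so that the common source is $X$, the pair is non-adjacent in $G$, and $X\to Y\in G'$. If $a=a'$, we can remove $X$, and Step 1 removes all other nodes. This gives $\Lambda=\Lambda'$, which is false.

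So $a\ne a'$, and the no-edge argument applied to $G$ yields $a=0$ and $v'=a'm_Y$. Then $v=a'(m_Y-e_Y)$, so by (1) the nodes $X$ and $Y$ have the same children in $G$. In particular, $X$ has at least two children, and $Y$ is not a descendant of $X$. Thus $Y$ is a source of $V$ in $G$, and (3) gives $m'_Y=m_Y$ on $(Y,\boldsymbol Z)$. Now $m'_X=a'm'_Y$ on $(Y,\boldsymbol Z)$, contradicting $(*)$.

Suppose instead that $X$ and $Y$ have at most one child each. Substituting the equation for $Y$ into that of its child, if any, shows that $(X,\boldsymbol Z)$ is a LiNGAM with coefficients $\lambda_{ij}+\lambda_{iY}\lambda_{Yj}$. The merged noise term is non-Gaussian by Cramér's theorem. Step 1, applied to this fully observed LiNGAM, shows that the two models share these coefficients. Without cancellation, their support is $G_X$. The same argument applies to $G_Y$. $\square$

## Appendix B. Additional counterexamples

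**Generic moments do not determine the joint law.** Call a centered law *band-limited* if it has a Schwartz density and its characteristic function vanishes outside $[-1,1]$. An example is the density proportional to $|\hat h|^2$, for a nonzero smooth real $h$ supported in $[-\frac12,\frac12]$. The class is closed under convolution with centered, compactly supported laws. So for every $r$, its moments of orders $2,\dots,r$ fill a set with nonempty interior.

Take arbitrary band-limited noise terms in
$$X=N_X,\qquad Y=N_Y,\qquad Z_1=X+Y+N_1,\qquad Z_2=X+N_2 .$$
This model satisfies the original hypotheses. The characteristic function of $(X,\boldsymbol Z)$ contains the factor $\varphi_Y(t_1)$, and that of $(Y,\boldsymbol Z)$ contains $\varphi_X(t_1+t_2)\varphi_2(t_2)$. Both therefore vanish for $|t_1|>2$, and both involve $N_1$ only through $\varphi_1(t_1)$.

Multiply the density of $N_1$ by $1+\cos4x$. This leaves $\varphi_1$ unchanged on $[-3,3]$ and changes it at $4$. The two marginals stay the same, but the law of $Z_1-X-Y$ changes. So the original part 2 fails, whichever null set of values of finitely many moments is excluded.

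**Cancellation can hide the edge type.** Let $P,Q$ be non-Gaussian sources, and let $\boldsymbol Z=(P,Q,C)$. Compare
$$\begin{aligned}X&=P+N_X,& Y&=X+Q+N_Y,& C&=Y+N_C,\\ X&=P+N'_X,& Y&=P+Q+N'_Y,& C&=X+Y-P+N'_C.\end{aligned}$$
The displayed noise terms are centered Gamma variables of unit scale, with shapes $(1,1,2)$ in the first model and $(1,2,1)$ in the second.

In both models, $X-P$ and $C-X-Q$ have shapes $1$ and $3$, and they are independent of each other and of $(P,Q)$. The same holds for $Y-P-Q$ and $C-Y$, with shapes $2$ and $2$. So the marginals agree. Both models are faithful, and case (3d) of the edge-type lemma applies to the first. Nevertheless, their edge types differ.

**Unconfounded parents do not suffice for parent adjustment.** With independent standard Gaussian $L_i$ and $E_i$, let
$$A=L_1+L_2+E_1,\quad B=L_2+L_3+E_2,\quad X=B+L_1+E_3,\quad Y=A+L_3+E_4 .$$
The mixed graph consists of $X\leftrightarrow A\leftrightarrow B\leftrightarrow Y$, $B\to X$ and $A\to Y$. The nodes $X$ and $Y$ are non-adjacent, and neither shares a bidirected edge with its parent. However,
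$$\operatorname{Cov}(X,Y\mid A,B)=\operatorname{Cov}(L_1,L_3\mid A,B)=\tfrac18,$$
so adjusting for $\{A,B\}$ underestimates $\operatorname{Cov}(X,Y)$ by $\frac18$.
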